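# SPLIT TRANSFER: WHICH PART OF A CLIENT'S CURVATURE SHOULD BE BORROWED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized federated learning, a client's least-squares head depends on its sampling distribution only through a curvature matrix and a cross-moment. Existing estimators shrink the local versions of these moments toward the population, or assume a known model of the shift. We ask for the best estimator when the client-to-population density ratios are bounded but otherwise unknown, and we answer for every feature map and every population. With $n$ clients and $t$ samples each, the optimal excess risk has order $V/(nt)+K$ once the pooled sample is large enough. Here $V$ is the variance of the whitened gradient, and $K$ is the value of a convex program that splits the gradient into a locally averaged part and a borrowed part. The upper and lower bounds match up to constants that depend only on the bound on the ratios. The estimator solves semidefinite programs and knows neither the population nor the ratios. We also show that every method that sees the recipient's data only through its local moments can lose a factor of order $\sqrt t$.

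## 1 INTRODUCTION

Personalized federated learning uses the data of many clients to improve a model for one of them. When sampling distributions differ, borrowed samples can be corrected by density ratios (Zhang & Azizan, 2026), but these are seldom available. *Curvature Transfer* (Anonymous, 2026) observes that a least-squares head requires only two moments $(H_i,F_i)$, called the transfer statistics. It estimates them by shrinking local averages toward pooled ones, or through a known structure such as label skew. It leaves open which properties of the representation and the data predict a gain.

The transfer statistics determine the recipient's solution. It does not follow that their local averages retain what its samples say about that solution. This suggests a different question: *if the form of the shift is unknown, what should a client compute from its own samples, and what should it borrow?*

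The answer is to divide the feature map before averaging it. One part has small variance and is averaged over the recipient's samples. The other part is insensitive to bounded reweighting and is averaged over everyone's samples. The cost $K$ of the best division turns out to be unavoidable for every estimator.

Two difficulties stand between this idea and an optimal head. The division must be learned from the same heterogeneous samples to which it is applied. Moreover, the map to be divided is the gradient at the unknown solution. Our contributions are as follows.

- We give an estimator of the transfer statistics whose error is $O(V/(nt)+K)$ for every client. It needs only finite variance and no model of the shift.
- We attain the corresponding rate for the personalized head, with $K$ evaluated at the recipient's own solution. A local minimax lower bound matches both results, with no logarithmic, dimensional or condition-number factor between them.
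- We compute $K$ from a covariance spectrum under a fourth-moment condition, and we prove a $\sqrt t$ separation from all estimators based on the recipient's local moments.

## 2 PROBLEM FORMULATION AND TRANSFER COST

**Heterogeneous clients:** There are $n\ge2$ clients. In each of $t$ rounds, client $j$ independently draws $s_\tau^j\sim\mu_j$. Let $\mu_0=\frac1n\sum_j\mu_j$ and $\rho_j=d\mu_j/d\mu_0$, and write $\mathbb E_j$ for expectation under $\mu_j$.

Fix a recipient $i$. Its loss and stochastic gradient are
$$L_i(x)=\tfrac12\mathbb E_i(\phi^\top x-y_i)^2,\qquad g(x;s)=A(s)x-b_i(s),$$
where $x\in\mathbb R^d$, $A=\phi\phi^\top$ and $b_i=\phi y_i$. Put $H_j=\mathbb E_jA$, and let $x_i^\star$ minimize $L_i$. When $y_i=\psi^\top\theta_i^\star$, the second transfer statistic is $F_i=\mathbb E_i\Phi$ with $\Phi=\phi\psi^\top$.

We assume that $H_0\succ0$ and that these maps are square integrable. We also assume that $y_i$ can be evaluated at other clients' samples. This holds if the label is part of $s$, or once $\theta_i^\star$ has been identified from noiseless labels.

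**Assumption 1.** *For known $\Gamma\ge1$ and $0<\delta\le\Gamma$, every client satisfies $\Gamma^{-1}\le\rho_j\le\Gamma$ and $|\rho_j-1|\le\delta$.*

If $\delta\le1/2$, one can take $\Gamma=2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\Gamma$.

**The cost of a split:** Let $G$ be a square-integrable map into a Euclidean space, such as $(A,\Phi)$ with the Frobenius norm. Write $\bar G=G-\mathbb E_0G$ and $V(G)=\mathbb E_0\|\bar G\|^2$. A *soft label* is a measurable map $v$ into the unit ball of some $\mathbb R^k$. Define
$$\gamma(R)=\sup_v\|\mathbb E_0[Rv^\top]\|_F,\qquad K_{t,\delta}(G)=\min_B\left\{\frac{\mathbb E_0\|B\|^2}{t}+\delta^2\gamma(\bar G-B)^2\right\}.\tag{1}$$
The minimum is over $B\in L^2(\mu_0)$. It is attained uniquely because the objective is continuous and strongly convex. We call $K_{t,\delta}(G)$ the *transfer cost*.

The first term in (1) pays for averaging $B$ locally. The second bounds the squared bias from borrowing $\bar G-B$, because $(\rho_i-1)/\delta$ is a soft label. Local estimation corresponds to $B=\bar G$ and pooling to $B=0$. In particular, $K_{t,\delta}(G)\le V(G)/t$.

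**Proposition 1 (Least favorable label).** *Let $C_v=\mathbb E_0[\bar Gv^\top]$ and $\Sigma_v=\mathbb E_0[vv^\top]$. Then*
$$K_{t,\delta}(G)=\sup_vJ(v),\qquad J(v)=\operatorname{tr}\big[C_v(\delta^{-2}I+t\Sigma_v)^{-1}C_v^\top\big].\tag{2}$$
*If $v$ attains the supremum, the optimal $B$ is the ridge regression $B_v=tC_v(\delta^{-2}I+t\Sigma_v)^{-1}v$.*

The proof is in Appendix B.1. For a one-hot class label, $B_v$ is a shrunken class-conditional mean of $\bar G$. The optimal split therefore has the form of the label-skew estimator of Anonymous (2026), with the classes replaced by a soft label that the population determines.

## 3 SPLIT TRANSFER

**Transfer statistics:** Let $\widehat{\mathbb E}$ denote the average over all $nt$ samples. Solve (1) with $\widehat{\mathbb E}$ in place of $\mathbb E_0$ throughout. Call the minimizer $\widehat B$ and the value $\widehat K(G)$. Client $i$ uses
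$$\widehat G_i=\frac1t\sum_{\tau=1}^t\widehat B(s_\tau^i)+\widehat{\mathbb E}[G-\widehat B].\tag{3}$$
One split serves all clients.

On $N$ points, semidefinite duality expresses the empirical $\gamma(R)^2$ as the minimum of $\sum_k\omega_k$ subject to $\operatorname{diag}(\omega)\succeq(\langle R_k,R_l\rangle/N^2)_{k,l}$. A Schur complement then makes the empirical problem (1) a semidefinite program.

**Personalized head:** We would like to apply (3) to $g(x_i^\star;\cdot)$. A nearby reference point can have a much larger transfer cost, so we choose each reference with a penalty on that cost.

Set
$$\kappa=4\Gamma^4,\qquad q=1-\kappa^{-2},\qquad C_0=16\Gamma^6,\qquad M=\lceil\kappa^2\ln t\rceil,$$
and reset $M=0$ if $t<2M^2$. Choose disjoint blocks of rounds of sizes
$$t_\ell=\left\lfloor\frac{t}{2(M-\ell+1)^2}\right\rfloor,\qquad \ell=1,\dots,M.$$
Work in coordinates in which $\widehat{\mathbb E}A=I$, and output zero if this matrix is singular. Let $x_0$ be the pooled least-squares solution. For $\ell=1,\dots,M$, compute
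$$\tilde x_\ell=\arg\min_x\Big\{\|x-x_{\ell-1}\|^2+\frac{2C_0}{q}\widehat K_\ell\big(g(x;\cdot)\big)\Big\},\qquad x_\ell=\tilde x_\ell-\frac{\widehat g_\ell}{\kappa}.\tag{4}$$
Here $\widehat K_\ell$ is the empirical cost on block $\ell$, with $t_\ell$ in place of $t$. The vector $\widehat g_\ell$ is estimator (3) on that block for $G=g(\tilde x_\ell;\cdot)$. The output is $\widehat x_i=x_M$. Since $g$ is affine in $x$, each step is again a semidefinite program.

## 4 ANALYSIS

Define
$$\mathcal R(G)=\underbrace{\frac{V(G)}{nt}}_{\text{unknown population}}+\underbrace{K_{t,\delta}(G)}_{\text{unknown ratios}}.$$

**Theorem 1 (Transfer statistics).** *Under Assumption 1, for all $n\ge2$ and $t\ge1$, every client satisfies*
$$\mathbb E\|\widehat G_i-\mathbb E_iG\|^2\lesssim\mathcal R(G).$$

The proof, in Appendix B.2, conditions on the pooled samples and treats their ownership as the only remaining randomness. This is why (3) needs no sample splitting.

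For the head, the relevant map is the whitened gradient
$$g^\star=H_0^{-1/2}g(x_i^\star;\cdot).$$
Let $\mathcal E$ be the event that the pooled average of $A$, over all rounds and over each block, lies between $H_0/2$ and $2H_0$.

**Theorem 2 (Personalized head).** *Under Assumption 1,*
$$\mathbb E\big[(L_i(\widehat x_i)-L_i(x_i^\star))\mathbf 1_{\mathcal E}\big]\lesssim\mathcal R(g^\star).$$
*If $\phi^\top H_0^{-1}\phi\le\Lambda$, then*
$$\mathbb P(\mathcal E^c)\le2d(M+1)\exp\Big(-\frac{nt}{32\Lambda(M+1)^2}\Big).$$

The proof is in Appendix B.3. Only the pooled sample has to be large, so the theorem covers $t\ll d$.

To state optimality at a given federation, let $\mathcal N$ consist of the federations $(\mu_j')$ with
$$\tfrac12\le d\mu_j'/d\mu_j\le2\quad\text{and}\quad|\rho_j'-1|\le2\delta\qquad\text{for all }j.$$
Let $\Sigma=\mathbb E_0[\bar G\bar G^\top]$, and let $N_0(G)$ be the least $N\ge1$ such that
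$$\mathbb E_0\big[\|\bar G\|^2\mathbf 1\{\bar G^\top\Sigma^+\bar G>N\}\big]\le V(G)/2.$$
This number is always finite.

**Theorem 3 (Matching lower bounds).** *Fix any federation satisfying Assumption 1. For all estimators $\widehat G$ and $\widehat x$ based on the $nt$ samples, including estimators designed for $\mathcal N$,*
$$\sup_{\mathcal N}\mathbb E'\|\widehat G-\mathbb E_i'G\|^2\gtrsim K_{nt,1}(G)+K_{t,\delta}(G),$$
$$\sup_{\mathcal N}\mathbb E'\big[L_i'(\widehat x)-\min L_i'\big]\gtrsim K_{nt,1}(g^\star)+K_{t,\delta}(g^\star).$$
*The term $K_{t,\delta}$ remains a lower bound when $\mu_0$ is fixed and known. Moreover, $K_{nt,1}(G)\ge V(G)/(8nt)$ whenever $nt\ge N_0(G)$.*

The proof is in Appendix B.4. Thus, once $nt\ge N_0$, the two lower bounds have orders $\mathcal R(G)$ and $\mathcal R(g^\star)$.

## 5 COLLABORATION REGIMES

### 5.1 Q1: WHICH PROPERTY OF THE REPRESENTATION PREDICTS A GAIN?

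**Corollary 1.** *Suppose $\mathbb E_0\langle u,\bar G\rangle^4\le\kappa_4(u^\top\Sigma u)^2$ for all $u$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $\Sigma$. Put $k=\min\{r,\lceil\delta^2t\rceil\}$ and $S_k=\lambda_1+\dots+\lambda_k$. Then $N_0(G)\le4\kappa_4r$, and*
$$\frac{S_k}{20\kappa_4(t+\delta^{-2})}\le K_{t,\delta}(G)\le\frac{4S_k}{t+\delta^{-2}}.$$

Suppose $\kappa_4$ is bounded, $\delta^2t\ge1$ and $nt\ge N_0$. The optimal speedup over the local rate $V/t$ then has order
$$\min\{n,\ V/S_k\}.$$
A large gain is possible exactly when $n$ is large and the top $\delta^2t$ eigenvalues carry a small share of the variance. For example, let $\lambda_j=j^{-p}$ and $\delta^2t\le r$. The speedup is bounded for $p>1$. For $0\le p<1$ it has order $\min\{n,(r/\delta^2t)^{1-p}\}$.

Anonymous (2026) proves the agent-averaged bound $V/(nt)+\min\{T^2,V/t\}$ for oracle shrinkage, where $T^2$ is the spread of the clients' statistics. To compare, let $k=\delta^2t$ be an integer and $\delta\le1/2$. Take $G$ Gaussian, with one eigenvalue equal to $1$ and $k^2$ eigenvalues equal to $1/k$. Give half of $n\ge k$ clients each of the ratios $1\pm\delta\operatorname{sign}(\bar G_1)$. That bound then has order $k/t$, whereas Theorem 1 gives $O(1/t)$ for every client. On the other hand, $T^2$ can be smaller than $K$ if the actual shifts happen to leave the mean of $G$ unchanged.

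### 5.2 Q2: ARE THE LOCAL MOMENTS ENOUGH?

**Proposition 2 (Loss from averaging first).** *Let $t\ge16$, $n\ge\sqrt t$, $\delta=t^{-1/4}$ and $\Gamma=2$. There are two least-squares federations with $d=1$, satisfying Assumption 1, with the following properties.*

*(a) Estimator (3) estimates $x_i^\star$ with mean-squared error $O(1/t)$ on both.*

*(b) Suppose an estimator sees the recipient's samples only through their averages of $A$ and $\Phi$. Then its mean-squared error is at least $1/(4\sqrt t)$ on one of the two, even if it sees all other clients' samples.*

Consequently, no rule for shrinking the local transfer statistics, linear or nonlinear, is optimal in general. Both results of this section are proved in Appendix B.5.

## 6 DISCUSSION AND CONCLUSION

Under bounded density ratios, the transfer cost determines how much a population can help a least-squares client. It also measures the value of the ratios. With them, the transfer statistics can be estimated with error $O(V/(nt))$, by Lemma 1(c) below. Without them, the additional term $K$ is necessary and sufficient.

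The results have three main limitations. The estimator needs access to pooled samples and bounds $\delta,\Gamma$, so it provides no privacy or communication guarantee. Its constants grow polynomially in $\Gamma$, so it does not describe extreme skew. Finally, the convexity of the penalty in (4) relies on an affine gradient, and we make no claim for nonlinear heads.

## A RELATED WORK

**Personalized collaboration.** Zhang & Azizan (2026) obtain heterogeneity-dependent speedups using known density ratios. Labbi et al. (2026) avoid the ratios and obtain a linear speedup at low heterogeneity. Fermanian et al. (2026) learn weights for whole clients. The minimax results of Chen et al. (2023) and Chakraborty & Maity (2026) take a worst case over classes defined by distances between parameters. Our rate is specific to the given population and representation. Bounded-ratio models also appear in sensitivity analysis (Tan, 2006).

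**Minimax linear estimation.** Estimator (3) is a difference estimator, as in survey sampling (Cassel et al., 1976) and prediction-powered inference (Angelopoulos et al., 2023). Constant-factor optimality of linear rules is classical for diagonal Gaussian problems (Donoho et al., 1990) and scalar functionals (Juditsky & Nemirovski, 2009). Programs (1) and (2) are sampling analogues of the primal and dual programs of Juditsky & Nemirovski (2018). They treat linear targets in a known Gaussian model and lose a logarithmic factor that grows with the number of constraints. Here each point of the sample space contributes a constraint, the population is unknown, and the head is a nonlinear target. Chen et al. (2020) use the Grothendieck relaxation to find near-optimal semilinear estimators in another model.

**Proof techniques.** Applying a bounded function to Gaussian projections is a standard rounding device (Feige & Langberg, 2006). We use it to construct a prior. The ownership weights below are those of weighted exchangeability (Tibshirani et al., 2019). Han & Niles-Weed (2024) study approximate independence of shuffled samples in greater generality.

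## B PROOFS

We use the little Grothendieck inequality. For any probability measure, put
$$\iota(R)=\sup_{|h|\le1}\|\mathbb E[hR]\|=\sup_{\|u\|\le1}\mathbb E|\langle u,R\rangle|.$$
Then
$$\iota(R)\le\gamma(R)\le\sqrt{\pi/2}\,\iota(R).\tag{5}$$
For the upper bound, let $z$ be standard Gaussian and $h_z=\|v\|\operatorname{sign}\langle v,z\rangle$. Then $\sqrt{2/\pi}\,\mathbb E[Rv^\top]=\mathbb E_z\big[\mathbb E[h_zR]\,z^\top\big]$, and Bessel's inequality applies.

### B.1 Proof of Proposition 1

Let
$$f(B,v)=\mathbb E_0\|B\|^2/t+\delta^2\|C_v-\mathbb E_0[Bv^\top]\|_F^2.$$
For fixed $v$, the first-order condition is $B=t\delta^2(C_v-\mathbb E_0[Bv^\top])v$. It is solved by $B_v$, and substitution gives $f(B_v,v)=J(v)$.

Since $f(\bar G,v)=V/t$, all minimizations may be restricted to the weakly compact ball $\mathbb E_0\|B\|^2\le V$. On this ball, $f$ is convex and weakly lower semicontinuous in $B$. For $p\in[0,1]$, the concatenation $v''=(\sqrt p\,v,\sqrt{1-p}\,v')$ is a soft label satisfying
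$$f(\cdot,v'')=pf(\cdot,v)+(1-p)f(\cdot,v').$$
Under these conditions, the minimax theorem of Fan (1953) gives $\min_B\sup_vf=\sup_v\min_Bf$, which is (2). If $v$ attains the supremum, the optimal $B$ minimizes $f(\cdot,v)$ and hence equals $B_v$. □

### B.2 Shuffling and the proof of Theorem 1

For the analysis, permute each round's samples uniformly and independently, obtaining $\sigma_{\tau1},\dots,\sigma_{\tau n}$. Let $\mathcal S$ be the sigma-field that the shuffled samples generate. Let $k_\tau$ be the position of the recipient's sample, and define
$$w_{\tau k}=n\,\mathbb P(k_\tau=k\mid\mathcal S).$$
The weights average to one in each round. The positions $k_\tau$ are independent given $\mathcal S$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) $\Gamma^{-4}\le w\le\Gamma^4$ and $|w-1|\le4\Gamma^3\delta$.*

*(b) Even if $G$ is chosen as a function of the shuffled samples,*
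$$\mathbb E\big[\|\widehat G_i-\widehat{\mathbb E}[wG]\|^2\mid\mathcal S\big]\le C_0\widehat K(G).$$

*(c) For fixed $G$, $\ \mathbb E\|\widehat{\mathbb E}[wG]-\mathbb E_iG\|^2\le4\Gamma^3V(G)/(nt)$.*

*(d) For fixed $G$, $\ \mathbb E\widehat K(G)\lesssim\mathcal R(G)$.*

*Proof.* **(a)** Within a round, the conditional probability of an assignment $\pi$ of clients to positions is proportional to $\prod_j\rho_j(\sigma_{\pi(j)})$. Let
$$\varrho=\max_j\frac{\sup\rho_j}{\inf\rho_j}\le\min\{\Gamma^2,\,1+2\Gamma\delta\}.$$
Exchanging positions $k$ and $l$ is a bijection from $\{\pi(i)=k\}$ to $\{\pi(i)=l\}$. It changes two factors of the product, so $w_{\tau l}\le\varrho^2w_{\tau k}$. Since the weights average to one, $\varrho^{-2}\le w\le\varrho^2$. Hence $|w-1|\le(\varrho-1)(\varrho+1)\le4\Gamma^3\delta$.

**(b)** The map $\widehat B$ is $\mathcal S$-measurable, and $\widehat{\mathbb E}[w-1]=0$. Therefore
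$$\mathbb E[\widehat G_i\mid\mathcal S]-\widehat{\mathbb E}[wG]=-\widehat{\mathbb E}\big[(w-1)(G-\widehat{\mathbb E}G-\widehat B)\big].$$
After averaging over any coinciding sample points, $(w-1)/(4\Gamma^3\delta)$ is a soft label. The norm of this bias is thus at most $4\Gamma^3\delta\,\widehat\gamma(G-\widehat{\mathbb E}G-\widehat B)$. By conditional independence, the conditional variance is at most
$$\widehat{\mathbb E}\big[w\|\widehat B\|^2\big]/t\le\Gamma^4\,\widehat{\mathbb E}\|\widehat B\|^2/t.$$
Adding the variance and the squared bias proves (b).

**(c)** The error is an average of $t$ independent, centered copies of the one-round variable
$$Y=\mathbb E[G(s^i)\mid\sigma_1,\dots,\sigma_n]-\mathbb E_iG.$$
This variable is a symmetric function of $(s^1,\dots,s^n)$. Put
$$f(s)=\mathbb E[Y\mid s^i=s],\qquad e_j(s,s')=\mathbb E[Y\mid s^i=s,\ s^j=s']-f(s).$$
Given $s^i$, the variables $e_j(s^i,s^j)$ for $j\ne i$ are independent and centered, so they are orthogonal. Also $\mathbb E\langle Y,e_j\rangle=\mathbb E\|e_j\|^2$. By Bessel's inequality, some $j\ne i$ satisfies $\mathbb E\|e_j\|^2\le\mathbb E\|Y\|^2/(n-1)$.

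Symmetry of $Y$ gives
$$f(s)-f(s')=e_j(s',s)-e_j(s,s').$$
Take squared norms under $\mu_i\otimes\mu_i$, and use $\mu_i\le\Gamma^2\mu_j$ and $\mathbb E_if=0$. This yields
$$\mathbb E_i\|f\|^2\le\frac{2\Gamma^2}{n-1}\mathbb E\|Y\|^2.$$
On the other hand,
$$\mathbb E\|Y\|^2=\mathbb E\langle Y,G(s^i)-\mathbb E_iG\rangle=\mathbb E_i\langle f,G-\mathbb E_iG\rangle\le\big(\Gamma V\,\mathbb E_i\|f\|^2\big)^{1/2}.$$
Together these give $\mathbb E\|Y\|^2\le2\Gamma^3V/(n-1)\le4\Gamma^3V/n$.

**(d)** Let $B$ be optimal in (1), and let $R=\bar G-B$. Then $\mathbb E_0\|B\|^2\le V$ and $\mathbb E_0\|R\|^2\le4V$. Define
$$Z=\sup_{\|u\|\le1}\big|(\widehat{\mathbb E}-\mathbb E_0)|\langle u,R\rangle|\big|.$$
Using $B$ in the empirical program and applying (5) gives
$$\widehat K(G)\le\frac{\widehat{\mathbb E}\|B\|^2}{t}+\delta^2\Big(\sqrt{\pi/2}\,(\gamma(R)+Z)+\|\widehat{\mathbb E}\bar G\|\Big)^2.$$
The samples are independent, and their laws average to $\mu_0$. Hence $\mathbb E\|\widehat{\mathbb E}\bar G\|^2\le V/(nt)$.

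Symmetrization and Rademacher contraction each cost a factor of two in $L^2$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent signs $\epsilon$ attached to the samples, they give
$$\mathbb EZ^2\le16\,\mathbb E\|\widehat{\mathbb E}[\epsilon R]\|^2\le64V/(nt).$$
Taking expectations and using $\delta\le\Gamma$ proves (d). □

Theorem 1 follows from (b), (c) and (d).

### B.3 Proof of Theorem 2

The event $\mathcal E$, the algorithm's coordinates and $x_0$ are $\mathcal S$-measurable. Work on $\mathcal E$ in these coordinates. Let $\mathcal G_\ell$ be generated by $\mathcal S$ and the positions $k_\tau$ in blocks before $\ell$. Then $\tilde x_\ell$ is $\mathcal G_\ell$-measurable. The positions in block $\ell$ have the same law given $\mathcal G_\ell$ as given $\mathcal S$.

**Gradient step.** Let $\widehat{\mathbb E}_\ell$ average over block $\ell$. Write
$$\widehat g_\ell=W_\ell(\tilde x_\ell-x_i^\star)+\xi_\ell+\zeta_\ell,\qquad W_\ell=\widehat{\mathbb E}_\ell[wA],\quad \xi_\ell=\widehat{\mathbb E}_\ell[w\,g(x_i^\star;\cdot)].$$
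Lemma 1(b) gives $\mathbb E[\|\zeta_\ell\|^2\mid\mathcal G_\ell]\le C_0\widehat K_\ell(g(\tilde x_\ell;\cdot))$.

On $\mathcal E$ we have $I/4\preceq\widehat{\mathbb E}_\ell A\preceq4I$. Since $A\succeq0$, Lemma 1(a) gives $\kappa^{-1}I\preceq W_\ell\preceq\kappa I$, and so $\|I-W_\ell/\kappa\|\le q$. Apply $\|a+b\|^2\le\|a\|^2/q+\|b\|^2/(1-q)$ to obtain
$$\mathbb E[\|x_\ell-x_i^\star\|^2\mid\mathcal G_\ell]\le q\|\tilde x_\ell-x_i^\star\|^2+2C_0\widehat K_\ell(g(\tilde x_\ell;\cdot))+2\|\xi_\ell\|^2.\tag{6}$$

**Reference step.** The penalty in (4) is convex, being a partial minimum of a jointly convex function. The objective at $x_i^\star$ therefore exceeds its minimum by at least $\|\tilde x_\ell-x_i^\star\|^2$. Multiplying by $q$ and dropping a nonnegative term gives
$$q\|\tilde x_\ell-x_i^\star\|^2+2C_0\widehat K_\ell(g(\tilde x_\ell;\cdot))\le q\|x_{\ell-1}-x_i^\star\|^2+2C_0\widehat K_\ell(g(x_i^\star;\cdot)).\tag{7}$$
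This replaces the cost at the reference by the cost at the solution.

**Recursion.** Let $D_\ell=\mathbb E[\|x_\ell-x_i^\star\|^2\mathbf 1_{\mathcal E}]$. On $\mathcal E$, whitening by $H_0$ instead of $\widehat{\mathbb E}A$ changes squared norms and transfer costs by at most a factor of two. We can therefore apply Lemma 1(c,d) on block $\ell$ to the fixed map $g^\star$, which satisfies $\mathbb E_ig^\star=0$.

We also have $K_{t_\ell,\delta}\le(t/t_\ell)K_{t,\delta}$ and $t/t_\ell\le4(M-\ell+1)^2$. Hence (6) and (7) imply
$$D_\ell\le qD_{\ell-1}+C_\Gamma(M-\ell+1)^2\,\mathcal R(g^\star).\tag{8}$$

**Initialization.** The pooled normal equations give
$$D_0\le2\,\mathbb E\|\widehat{\mathbb E}g^\star\|^2\le\frac{2V(g^\star)}{nt}+2\|\mathbb E_0g^\star\|^2.$$
Let $B+R$ be the optimal split of $g^\star-\mathbb E_0g^\star$. Since $\mathbb E_0g^\star=-\mathbb E_0[(\rho_i-1)(B+R)]$,
$$\|\mathbb E_0g^\star\|^2\le2\delta^2\mathbb E_0\|B\|^2+2\delta^2\gamma(R)^2\le2\Gamma^2t\,K_{t,\delta}(g^\star).$$
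Thus $D_0\lesssim t\,\mathcal R(g^\star)$.

If $M=0$, then $t\lesssim1$ and this bound suffices. Otherwise $q^M\le1/t$, and unrolling (8) gives $D_M\lesssim\mathcal R(g^\star)$, because $\sum_{m\ge0}q^m(m+1)^2\lesssim1$. On $\mathcal E$ we have $H_i\preceq2\Gamma I$, which converts this into the excess-risk bound.

**Probability of $\mathcal E$.** Consider independent positive semidefinite $d\times d$ matrices of norm at most $\Lambda$ whose sum has mean $NI$. By the matrix Chernoff bound (Tropp, 2012), the sum lies between $NI/2$ and $2NI$ except with probability $2de^{-N/(8\Lambda)}$. Apply this to $H_0^{-1/2}AH_0^{-1/2}$ on each block and on the full sample, and take a union bound. □

### B.4 Proof of Theorem 3

The argument for heads uses only that the gradient is affine and $A(s)\succeq0$. The first claim is then the case $A\equiv I$, $b_i=G$.

Choose coordinates with $H_0=I$, and write $\bar g=g^\star-\mathbb E_0g^\star$. We treat two cases together.

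1. $(m,\varepsilon)=(t,\delta)$, with $c_i=1$ and $c_j=-1/(n-1)$ for $j\ne i$.
2. $(m,\varepsilon)=(nt,1)$, with $c_j=1$ for every $j$.

In both cases, $t\sum_jc_j^2\le2m$ and $\varepsilon\le\Gamma$. It suffices to prove a lower bound of order $K:=K_{m,\varepsilon}(g^\star)$ in each. We may assume $K>0$.

**Prior.** By Proposition 1, some soft label $v$ has $J(v)\ge K/2$. Replace it by $(I+m\varepsilon^2\Sigma_v)^{-1/2}v$. The new soft label satisfies
$$m\varepsilon^2\Sigma_v\preceq I,\qquad\varepsilon^2\|C_v\|_F^2\ge K/2.\tag{9}$$
Set $\eta=1/(40\Gamma^2)$ and $a=\eta\varepsilon$. For standard Gaussian $z$, define
$$h_z(s)=a\|v(s)\|\sin\frac{\langle v(s),z\rangle}{\|v(s)\|},\qquad\bar h_z=h_z-\mathbb E_0h_z,\qquad d\mu_j^z=(\rho_j+c_j\bar h_z)\,d\mu_0,$$
with $h_z=0$ where $v=0$.

Since $|\bar h_z|\le2a\le1/(20\Gamma)$, these are probability measures with $\frac12\le d\mu_j^z/d\mu_j\le2$. In case 1, the mixture remains $\mu_0$ and the ratios move by at most $2a\le\delta$. In case 2, the new ratios satisfy $\rho_j^z-1=(\rho_j-1)/(1+\bar h_z)$. Both priors are therefore supported on $\mathcal N$.

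**The mean gradient is hard to estimate.** The recipient's mean gradient at $x_i^\star$ is now $\beta(z)=\mathbb E_0[h_z\bar g]$. The gradient $\nabla_zh_z$ equals $av$ times the cosine of a standard Gaussian. Hence
$$\mathbb E_z\nabla\beta=ae^{-1/2}C_v.$$
The Fisher information of all the samples about $z$ is
$$\sum_jtc_j^2\,\mathbb E_0\frac{\nabla\bar h_z\nabla\bar h_z^\top}{\rho_j+c_j\bar h_z}\preceq4\Gamma ma^2\Sigma_v\preceq I.$$

We now use the van Trees argument (Gill & Levit, 1995). Let $U$ be the $z$-gradient of the joint log-density of $z$ and the data. Then $\mathbb E[UU^\top]\preceq2I$. For any estimator $\widehat\beta$ of finite risk, integration by parts gives $\mathbb E[(\widehat\beta-\beta)U^\top]=\mathbb E\nabla\beta$. Cauchy–Schwarz and (9) yield
$$\mathbb E\|\widehat\beta-\beta\|^2\ge\frac{a^2\|C_v\|_F^2}{2e}\ge\frac{\eta^2K}{11}.\tag{10}$$

**The mean gradient is small under the prior.** For scalar $f$, the function $z\mapsto\mathbb E_0[h_zf]$ is odd, so it has mean zero. By (9), its gradient has squared norm at most
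$$a^2\|\Sigma_v\|\,\mathbb E_0f^2\le\eta^2\,\mathbb E_0f^2/m.$$
Let $\bar g=B+R$ be the optimal split. The Gaussian Poincaré inequality, applied to each coordinate of $B$, gives $\mathbb E_z\|\mathbb E_0[h_zB]\|^2\le\eta^2\mathbb E_0\|B\|^2/m$. Also $\|\mathbb E_0[h_zR]\|\le a\gamma(R)$. Therefore
$$\mathbb E\|\beta\|^2\le2\eta^2K.\tag{11}$$

**From gradients to heads.** The recipient's new curvature is $H^z=H_i+\mathbb E_0[\bar h_zA]$. It satisfies $\|H^z-H_i\|\le2a$ and $H^z\succeq I/(2\Gamma)$. Its solution is $x^z=x_i^\star-(H^z)^{-1}\beta$.

Given $\widehat x$, set $\widehat\beta=H_i(x_i^\star-\widehat x)$. Then
$$\widehat\beta-\beta=H_i(x^z-\widehat x)+(H_i-H^z)(H^z)^{-1}\beta.$$
Since $4\Gamma a\le1/10$, this gives $\|\widehat\beta-\beta\|\le\Gamma\|\widehat x-x^z\|+\|\beta\|/10$. By (10) and (11),
$$\Gamma\big(\mathbb E\|\widehat x-x^z\|^2\big)^{1/2}\ge\eta\sqrt K\Big(\frac1{\sqrt{11}}-\frac{\sqrt2}{10}\Big)\ge\frac{\eta\sqrt K}{7}.$$
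The excess risk is at least $\|\widehat x-x^z\|^2/(4\Gamma)$, which proves the lower bounds.

**The pooled term.** Let $N=nt\ge N_0(G)$ and $\xi=(\Sigma^+)^{1/2}\bar G$. Put
$$v=\xi\,\mathbf 1\{\|\xi\|^2\le N\}/\sqrt N,\qquad Q=N\Sigma_v\preceq I.$$
Then (2) and Cauchy–Schwarz give
$$K_{N,1}(G)\ge\frac{\|\Sigma^{1/2}Q\|_F^2}{2N}\ge\frac{(\operatorname{tr}\Sigma Q)^2}{2NV}\ge\frac V{8N},$$
because $\operatorname{tr}\Sigma Q=\mathbb E_0[\|\bar G\|^2\mathbf 1\{\|\xi\|^2\le N\}]\ge V/2$. □

### B.5 Proofs for Section 5

*Proof of Corollary 1.* Cauchy–Schwarz, applied to each coordinate of $v$, gives $\gamma(R)^2\le\|\mathbb E_0[RR^\top]\|$. If $\delta^2t\le1$, take $B=0$, at cost at most $\delta^2\lambda_1$. Otherwise, let $B$ be the projection of $\bar G$ on its top $k$ eigenvectors. Its cost is at most $S_k/t+\delta^2\lambda_{k+1}\le2S_k/t$, where $\lambda_{r+1}=0$. This proves the upper bound.

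For the lower bound, let $\xi\in\mathbb R^k$ contain the top $k$ whitened coordinates of $\bar G$. Put $N=4\kappa_4k$ and $v=\xi\,\mathbf 1\{\|\xi\|^2\le N\}/\sqrt N$. By Markov's inequality, the discarded event has probability at most $1/(4\kappa_4)$. Cauchy–Schwarz then gives $I/2\preceq N\Sigma_v\preceq I$. Hence $\|C_v\|_F^2\ge S_k/(4N)$, and
$$J(v)\ge\frac{S_k}{4(N\delta^{-2}+t)}\ge\frac{S_k}{20\kappa_4(t+\delta^{-2})}.$$
The same truncation with $k=r$ retains at least half the variance in every direction, so $N_0\le4\kappa_4r$. □

*Proof of Proposition 2.* Let $\phi\equiv1$ and $y_i(s)=\psi(s)=s$, so that $x_i^\star=\mathbb E_is$. Under a law $\nu$, a sample is *common* with probability $1-1/t$ and is then uniform on $\{-1,1\}$. Otherwise it is *rare* and uniform on $[0,4\delta t]$.

All other clients have law $\nu$. The recipient has one of the two laws
$$(1\pm\delta s\,\mathbf 1_{\rm common})\,\nu.$$
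The mixture is $(1\pm\delta s\,\mathbf 1_{\rm common}/n)\nu$, and division shows that $|\rho_j-1|\le\delta\le1/2$ for every $j$.

(a) Let $B$ and $R$ be the centered versions of $s\mathbf 1_{\rm common}$ and $s\mathbf 1_{\rm rare}$. Then $\mathbb E_0B^2\le1$ and $\gamma(R)\le\mathbb E_0|R|\le4\delta$. Thus
$$K_{t,\delta}\le1/t+16\delta^4=17/t.$$
Also $V\le1+16\sqrt t/3$, so $V/(nt)=O(1/t)$. Theorem 1 now gives (a).

(b) The other clients' data have the same law in both federations. The recipient's moments reveal only the sum of its samples.

Couple its two experiments so that the same rounds are rare, and so that each common draw differs with probability $\delta$. Given the rare rounds, the sums of the common draws differ by some $D\ge0$ with $\mathbb ED\le2\delta t$. A rare round exists with probability at least $1-1/e$. On that event, one uniform draw can be coupled to cancel $D$ with probability at least $1-D/(4\delta t)$, with the other rare draws kept equal. The two totals therefore agree with probability at least $(1-1/e)/2>0.31$.

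The two solutions differ by $2\delta(1-1/t)$. Whenever the observations agree, the average of the two squared errors is at least $\delta^2(1-1/t)^2$. One of the two risks is therefore at least
$$0.31\,(15/16)^2\,\delta^2>\frac1{4\sqrt t}.\qquad\square$$
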